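# Sharp worst-case convergence rates for the maximum pairwise rank likelihood estimator in the transformation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the $O_p(n^{-1/3})$ bound of Yu, Li, Chen, Yuan and Qin for the maximum pairwise rank likelihood estimator can be improved. They assumed that the linear indices have Lipschitz distribution functions, and they conjectured a root $n$ rate. We keep their other conditions and allow any concave modulus of continuity $\omega$. The error is then $O_p(\delta_n)$, where $n\delta_n^3=\omega(\delta_n)$. If $\omega(r)/r\to\infty$ as $r\to0$, no bound of smaller order holds for all designs. Root $n$ consistency is therefore guaranteed exactly in the Lipschitz case. For each exponent strictly between $1/3$ and $1/2$, we also construct a fixed design, with two covariates, an unbounded density and normal errors, on which the estimator converges with exactly that exponent. In these examples, discarding some observations restores the root $n$ rate.

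## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be an i.i.d. sample from the linear transformation model
$$H(Y)=X^\top\beta_0+\epsilon,\qquad\|\beta_0\|=1,$$
where $H$ is unknown and strictly increasing, and $\epsilon$ is independent of $X\in\mathbb R^p$. We call the law of $X$ the *design*. Let $F_\epsilon$ and $F_0$ be the c.d.f.s of $\epsilon$ and $\epsilon_1-\epsilon_2$.

Yu et al. (2021) estimated $(\beta_0,F_0)$ by maximizing a likelihood built from all pairwise comparisons of the responses. They proved an $O_p(n^{-1/3})$ error bound. In the remark after their Theorem 1, they conjectured that the rate for $\beta_0$ may be $n^{-1/2}$.

Two effects compete in this problem. Fitting a monotone function usually leads to cube root rates, whereas averaging over pairs smooths the noise. The averaging acts as a convolution with the law of $X^\top\beta$, so its strength depends on the design. Yu et al. control this law through their Condition 2, which bounds its density.

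We show that this condition determines the worst-case rate. Under their other conditions, listed in the Appendix, our results are as follows.

1. If Condition 2 is weakened to a Hölder condition, every rate $n^{-b}$ with $1/3<b<1/2$ is the exact rate for some fixed design (Theorem 1).
2. For a concave modulus $\omega$, the error is $O_p(\delta_n)$ with $n\delta_n^3=\omega(\delta_n)$. This order cannot be improved when $\omega(r)/r\to\infty$ (Theorem 2). The case $\omega(r)=r$ gives the conjectured rate.
3. Among designs that do satisfy Condition 2, with a density bound $L_n\to\infty$, the error can be of exact order $\min\{(L_n/n)^{1/2},n^{-1/3}\}$ (Theorem 3).

The lower bounds use two covariates and normal errors. They concern this particular estimator: in the same examples, $\beta_0$ can be estimated at the root $n$ rate.

Section 2 reviews the estimator and related work. Section 3 constructs the designs, Section 4 states the results, and Section 5 discusses them. The conditions are in the Appendix, and all proofs are in the supplementary material that follows it.

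## 2 Existing Methods and Results

### 2.1 Pairwise rank likelihood estimation

For independent observations $(X,Y)$ and $(X',Y')$, write
$$V=X-X',\qquad S=V^\top\beta_0,\qquad\Delta=1(Y>Y').$$
Then $E(\Delta\mid X,X')=F_0(S)$. Let $\mathcal F$ be the class of nondecreasing functions from $\mathbb R$ to $[0,1]$, and let $\mathcal B$ be a compact set of unit vectors. The estimator $(\widehat\beta,\widehat F)$ maximizes
$$\ell(\beta,F)=\sum_{i\ne j}\Big[\Delta_{ij}\log F(V_{ij}^\top\beta)+(1-\Delta_{ij})\log\{1-F(V_{ij}^\top\beta)\}\Big]$$
over $\mathcal B\times\mathcal F$. Our results hold for every choice of maximizer. Define
$$D(\beta,F)=\big[E\{F(V^\top\beta)-F_0(S)\}^2\big]^{1/2},\qquad\widehat D=D(\widehat\beta,\widehat F).$$

Theorem 1 of Yu et al. (2021) states that $\widehat D$ and $\|\widehat\beta-\beta_0\|$ are $O_p(n^{-1/3})$ under Conditions 0–6. Their root $n$ results concern a different, score-based estimator of $\beta_0$, and the isotonic fit at a fixed point.

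### 2.2 Related work

The maximum rank correlation estimator (Han 1987) is root $n$ consistent under smoothness conditions (Sherman 1993). The smoothing effect of pairs also appears in density estimation (Frees 1994; Giné and Mason 2007). Clémençon et al. (2008) obtained fast rates for ranking by bounding the variance of a Hoeffding projection in terms of the excess risk.

Our upper bound applies that idea to each level set of $F$. The decomposition of the logarithmic loss into levels goes back to Schervish (1989); Jordan et al. (2019) used it for isotonic regression.

For the monotone single index model, Balabdaoui et al. (2019) proved a cube root upper bound for least squares. Dai et al. (2021) explored lower bounds numerically, with links depending on $n$. Our lower bounds use one fixed smooth link, and the difficulty comes from the design.

Proving that a minimum contrast estimator is slow by exhibiting an overfitting competitor follows Birgé and Massart (1993). Combining scales along a subsequence is familiar from Devroye (1982). We are not aware of an earlier example in which $\widehat\beta$ is consistent but slower than root $n$.

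## 3 Proposed Designs

All examples use the following *Gaussian setup*: $p=2$, $\mathcal B$ is the unit circle, $\beta_0=(1,0)^\top$, $H(y)=y$, and $\epsilon\sim N(0,1/2)$. Thus $F_0$ is the standard normal c.d.f. $\Phi$. Write $X=(T,W)^\top$.

### 3.1 A contaminated uniform design

For $0<a\le1/2$, let $\mu$ be uniform on $[-4,4]\times[0,a]$. Let $\mathcal P(a)$ consist of the designs
$$P_X=(1-|\nu|)\mu+\nu,$$
where $\nu$ is an absolutely continuous measure on $[0,1]\times[1,2]$ with total mass $|\nu|\le a^2$. Every such design satisfies Conditions 0, 1 and 3–6 (Lemma 1).

For $\theta\ge0$, put $S_\theta=V_1+\theta V_2$ and
$$\mathcal E_\theta(r)=(\nu\otimes\nu)(|S_\theta|\le r).$$
This measures how often two contaminating points have nearly the same index in the direction $(1,\theta)$.

### 3.2 Tilted combs

Let $m\ge1$ be an integer, and let $K\ge1$ and $h>0$ satisfy
$$2mh\le1,\qquad Kh\le1/4.\tag{1}$$
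Take independent uniform variables $N$ on $\{0,\ldots,m-1\}$, $U$ on $[0,1]$, and $W$ on $[1,2]$. The *comb* $\nu_{h,m,K}$ is the law of $(T,W)$, where
$$T=\frac12+\frac{N}{2m}+hU-KhW.$$
It has $m$ thin parallel teeth. A tooth has width $h$ in the direction $(1,Kh)$, but width about $Kh$ in the true direction. Our contaminations are weighted sums of combs.

**Remark 1.** The following heuristic explains the construction; the proofs do not rely on it. Adjusting $F$ to the noise on intervals of length $h$, in the direction $(1,\theta)$, raises the average log-likelihood by about $\{h\mathcal E_\theta(h)/n\}^{1/2}$ and costs about $h^2$. When $\mathcal E_{Kh}(h)\approx nh^3$, the net gain is of order $h^2$ at $\theta=Kh$ and is much smaller near $\theta=0$. The rotation itself costs about $(aKh)^2$. For small $a$, the likelihood therefore prefers the wrong direction, where overfitting is easier.

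## 4 Asymptotic Properties

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. Condition 2($\omega$) requires, for some constant $L$,
$$P(X^\top\beta\in I)\le L\,\omega(|I|)\quad\text{for all }\beta\in\mathcal B\text{ and all bounded intervals }I.\tag{2}$$
Condition 2 of Yu et al. is the case $\omega(r)=r$.

### 4.1 Exact rates for fixed designs

**Theorem 1.** *Let $0<\alpha<\gamma<1$. In the Gaussian setup, there exist $a,c>0$ and a design in $\mathcal P(a)$, not depending on $n$, that satisfies Condition 2($\omega$) with $\omega(r)=r^\alpha$ and for which*

*(a) $P\big\{\min(\|\widehat\beta-\beta_0\|,\widehat D)\ge c\,n^{-1/(3-\gamma)}\big\}\to1$;*

*(b) $\|\widehat\beta-\beta_0\|+\widehat D=O_p(n^{-1/(3-\gamma)})$.*

### 4.2 Worst-case rates

**Theorem 2.** *Let $\omega$ be a modulus, and let $\delta_n$ be the positive solution of $n\delta^3=\omega(\delta)$.*

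*(a) For any $p$, under Conditions 0, 1, 2($\omega$) and 3–6,*
$$\|\widehat\beta-\beta_0\|+\widehat D=O_p(\delta_n).$$

*(b) Suppose that $\omega(r)/r\to\infty$ as $r\to0$, and let $0<r_n=o(\delta_n)$. In the Gaussian setup, some fixed design in some $\mathcal P(a)$ satisfies Condition 2($\omega$) and*
$$\limsup_{n\to\infty}P\big\{\min(\|\widehat\beta-\beta_0\|,\widehat D)>Mr_n\big\}=1\quad\text{for every }M>0.$$

For example, $\omega(r)=r^\alpha$ gives $\delta_n=n^{-1/(3-\alpha)}$. A modulus equal to $r\log(1/r)$ near zero gives $\delta_n\asymp(\log n/n)^{1/2}$. The next corollary describes the two ends of the range.

**Corollary 1.** *Consider models satisfying Conditions 0, 1 and 3–6.*

*(a) Condition 2($\omega$) guarantees root $n$ consistency of $\widehat\beta$ if and only if $\omega(r)=O(r)$ as $r\to0$.*

*(b) If $X$ has a Lebesgue density, then $\widehat\beta-\beta_0=o_p(n^{-1/3})$. No bound $O_p(r_n)$ with $r_n=o(n^{-1/3})$ holds for all such designs.*

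We next keep all of Conditions 0–6 and examine the constant in Condition 2.

**Theorem 3.** *In the Gaussian setup, there are absolute constants $a,c>0$ with the following property. Let $L_n\to\infty$ and $d_n=\min\{(L_n/n)^{1/2},n^{-1/3}\}$. Consider sequences of designs in $\mathcal P(a)$ that satisfy Condition 2 with $L=L_n$ for all large $n$.*

*(a) For every such sequence, $\|\widehat\beta-\beta_0\|+\widehat D=O_p(d_n)$.*

*(b) For some such sequence, $P\{\min(\|\widehat\beta-\beta_0\|,\widehat D)\ge cd_n\}\to1$.*

**Remark 2.** For a design in $\mathcal P(a)$, keep only the observations with $W_i<1$. Given their number, they form an i.i.d. sample with design $\mu$, and their number exceeds $n/2$ with probability tending to one. By Theorem 2(a), the same estimator computed from this subsample is root $n$ consistent. In Theorem 1, the remaining observations thus worsen the rate by a power of $n$, although they follow the model exactly.

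**Remark 3.** The root $n$ rate cannot be improved uniformly near $\beta_0$ by any estimator. In the Gaussian setup with design $\mu$, two directions at distance $n^{-1/2}$ give sample laws with bounded Kullback–Leibler divergence, so Le Cam's two-point bound applies.

## 5 Discussion

The bound of Yu et al. improves to $n^{-1/2}$ under their conditions, and their Lipschitz modulus is the weakest one that guarantees this. If only a density is assumed, the exponent $1/3$ is sharp. The obstruction is that the amount of overfitting in the profile likelihood can change rapidly with the direction.

Theorems 1 and 3 hold along the whole sequence of sample sizes, whereas Theorem 2(b) is proved along a subsequence. We have not derived limit distributions in the slow regimes, and we make no claim about the score-based estimator on these designs.

## Appendix: Technical Conditions

We follow the numbering of Yu et al. (2021). Let $\mathcal X$ be the support of $X$. The infima below are over $v\in\mathcal X-\mathcal X$ and $\beta\in\mathcal B$.

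- **Condition 0.** $H$ is strictly increasing, and $\epsilon$ is independent of $X$.
- **Condition 1.** $\mathcal X$ and $\mathcal B$ are compact, and $\beta_0\in\mathcal B$.
- **Condition 2($\omega$).** Inequality (2) holds. "Condition 2" means $\omega(r)=r$.
- **Condition 3.** $\inf F_0(v^\top\beta)>0$.
- **Condition 4.** If $F(V^\top\beta)=F_0(S)$ almost surely for some $(\beta,F)\in\mathcal B\times\mathcal F$, then $\beta=\beta_0$.
- **Condition 5.** $F_0$ has a bounded second derivative, and $\inf F_0'(v^\top\beta)>0$.
- **Condition 6.** For unit vectors $\beta$ near $\beta_0$, the second smallest eigenvalue of $\Sigma(\beta)=E\operatorname{var}(V\mid V^\top\beta)$ is bounded away from zero.

Yu et al. state Condition 4 with pointwise equality. We use the almost sure form, which is how it enters their consistency proof.

---

# Supplementary Material

## S1 Notation and Some Preliminary Results

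Let $P$ be the law of $Z=(X,\epsilon)$ and $\mathbb P_n$ its empirical measure. A measure for $X$ also stands for its product with the error law. For a kernel $f(z,z')$ and a finite measure $\lambda$, define
$$\Pi_\lambda f(z)=\int\{f(z,z')+f(z',z)\}\,d\lambda(z'),\qquad\mathbb L_n^\lambda f=(\mathbb P_n-P)\Pi_\lambda f.$$
Write $\mathbb L_n=\mathbb L_n^P$. The average $\mathbb U_nf$ of $f(Z_i,Z_j)$ over $i\ne j$ has the Hoeffding decomposition
$$\mathbb U_nf=P^2f+\mathbb L_nf+\mathbb Q_nf,$$
where $\mathbb Q_nf$ is degenerate and $E(\mathbb Q_nf)^2\lesssim P^2f^2/n^2$. Here $\lesssim$ hides a constant not depending on $n$.

A class $\mathcal G$ with envelope $G$ is of *VC type* if its $L_2(Q)$ covering numbers at radius $t\|G\|_{Q,2}$ are polynomial in $1/t$, uniformly in $Q$. Suppose that $G\le M$ and $\sup_gPg^2\le\sigma^2$, and put $\zeta=\sup_g|(\mathbb P_n-P)g|$. We use four standard facts, whose constants do not depend on $P$.

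- **(F1)** For a VC type class, $\|\zeta\|_2\lesssim\|G\|_{P,2}/\sqrt n$ (van der Vaart and Wellner 1996, Theorem 2.14.1).
- **(F2)** For a VC type class, $\|\zeta\|_4\lesssim\sigma\sqrt{l/n}+Ml/n$, where $l=\log(2+\|G\|_{P,2}/\sigma)$. This combines Corollary 5.1 of Chernozhukov et al. (2014) with Theorem 2.14.5 of van der Vaart and Wellner (1996).
- **(F3)** Without any entropy condition, $\operatorname{var}\zeta\lesssim(\sigma^2+ME\zeta)/n$ (Boucheron et al. 2013, Chapter 11).
- **(F4)** For a VC type class of kernels with a constant envelope, $E\sup_f|\mathbb Q_nf|\lesssim1/n$ (Nolan and Pollard 1987; see also Chen and Kato 2020, Section 5).

We abbreviate $\tau=\|\beta-\beta_0\|$, $D=D(\beta,F)$ and $e(v)=F(v^\top\beta)-F_0(v^\top\beta_0)$.

By Conditions 3 and 5 and the symmetry of $F_0$, we can choose $\bar s>\max|S|$ such that $u_0=F_0(-\bar s)>0$ and $F_0(S)$ stays in a compact subinterval of $(u_0,1-u_0)$. For designs in $\mathcal P(a)$, take $\bar s=9$. Since $F_0'$ is bounded below on a neighborhood of the support of $S$,
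$$|F_0(S)-F_0(s)|\gtrsim|S-s|\qquad(|s|\le\bar s).\tag{S.1}$$

**Lemma 1.** *(a) Under the conditions of Theorem 2(a), $D\gtrsim\tau$ on $\mathcal B\times\mathcal F$.*

*(b) Every design in $\mathcal P(a)$ satisfies Conditions 0, 1 and 3–6, and $D\ge c_a\tau$, where $c_a>0$ depends only on $a$.*

*Proof.* (a) Write a conditional variance as half the mean squared difference of two conditionally independent copies, and apply (S.1). Since $\Sigma(\beta)\beta=0$, Condition 6 gives, for $\beta$ near $\beta_0$,
$$D^2\ge E\operatorname{var}\{F_0(S)\mid V^\top\beta\}\gtrsim\beta_0^\top\Sigma(\beta)\beta_0\gtrsim1-(\beta^\top\beta_0)^2\ge\tau^2/2.$$

It remains to exclude $D(\beta_k,F_k)\to0$ with $\beta_k\to\beta\ne\beta_0$. By Helly's theorem, a subsequence of $F_k$ converges to some $F\in\mathcal F$ at its continuity points. Since $V^\top\beta$ has no atoms, $F_k(V^\top\beta_k)\to F(V^\top\beta)$ almost surely. Hence $D(\beta,F)=0$, contrary to Condition 4.

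(b) Conditions 0, 1, 3 and 5 are immediate. The law of $V$ dominates a multiple of Lebesgue measure on a disc centered at the origin. The mean squared error of predicting the component of $V$ orthogonal to $\beta$ from $V^\top\beta$ is therefore bounded below, uniformly in $\beta$. This is Condition 6.

If $\beta\ne\beta_0$, a small shift of $v$ in the direction $\beta_0-\beta$ strictly increases $\Phi(v_1)$ and does not increase $F(v^\top\beta)$. These functions cannot agree almost everywhere on the disc, which gives Condition 4.

Finally, $D$ is at least $3/4$ of its value under $\mu$, and Part (a) applies to $\mu$. ∎

We now decompose the likelihood into levels. For $0<u<1$, let $\bar u$ be the nearest point of $[u_0,1-u_0]$. Let $s(u)$ be the smallest $s\in[-\bar s,\bar s]$ with $F_0(s)=\bar u$. Then $F_0(S)>u$ if and only if $S>s(u)$.

Put $\psi(\Delta,u)=(\Delta-u)/\{u(1-u)\}$. For $|s|\le\bar s$ and a half-space $A$ (open, closed, empty or full), define
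$$f_{s,A}=\psi\{\Delta,F_0(s)\}\,\{1(V\in A)-1(S>s)\}.$$
These kernels form a VC type class $\mathcal K$ with constant envelope $1/u_0$. With $A_u=\{v:F(v^\top\beta)>u\}$, let
$$f_{\beta,F}=\int_0^1f_{s(u),A_u}\,du=\int_{F_0(S)}^{F(V^\top\beta)}\psi(\Delta,\bar u)\,du.\tag{S.2}$$
Note that $|f_{\beta,F}|\lesssim|e(V)|$. Write $\Lambda(\beta,F)=\{\ell(\beta,F)-\ell(\beta_0,F_0)\}/\{n(n-1)\}$.

**Lemma 2.** *Under Conditions 0, 1, 3 and 5, there is $c>0$ such that, uniformly in $(\beta,F)$,*
$$\Lambda(\beta,F)\le-cD^2+\mathbb L_nf_{\beta,F}+O_p(1/n).$$
*For designs in $\mathcal P(a)$, the constants are absolute.*

*Proof.* The log-likelihood ratio of one pair is the last integral in (S.2) with $u$ in place of $\bar u$. Since $\psi(\Delta,u)$ decreases in $u$, we have $\Lambda\le\mathbb U_nf_{\beta,F}$. The choice of $\bar s$ gives $|\bar u-F_0(S)|\gtrsim|u-F_0(S)|$, and hence $P^2f_{\beta,F}\le-cD^2$. Finally, $|\mathbb Q_nf_{\beta,F}|\le\sup_{\mathcal K}|\mathbb Q_nf|=O_p(1/n)$ by (F4). ∎

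We also need the following observation; compare Lemma 5.4 of Chen and Kato (2020). For any fixed set $R$ of pairs,
$$\{\Pi_\lambda(f1_R):f\in\mathcal K\}\text{ is of VC type with envelope }u_0^{-1}\Pi_\lambda1_R,\tag{S.3}$$
with constants independent of $R$ and $\lambda$. Indeed,
$$[\Pi_\lambda\{(f-f')1_R\}]^2\le\Pi_\lambda1_R\cdot\Pi_\lambda\{(f-f')^21_R\}.$$
The $Q$-integral of the right side equals $\int(f-f')^2dQ'$ for a measure $Q'$ of mass $Q(\Pi_\lambda1_R)^2$. It therefore suffices to cover $\mathcal K$ under the normalized $Q'$.

## S2 Proof of Theorem 1

Lemma 3 limits the likelihood near $\beta_0$, and Lemma 4 produces a large likelihood in a tilted direction. Lemma 5 compares the two, and Lemma 6 gives the required properties of combs.

In Lemmas 3–5, $a$ is fixed and the design in $\mathcal P(a)$ may depend on $n$. We assume $h=h_n\to0$ and $nh^2\to\infty$, and $n$ may run through a subsequence. The constants $C$ and those in $\lesssim$ are absolute. Only the $O_p$ and $o_p$ terms may depend on $a$.

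**Lemma 3.** *If $\mathcal E_0(h)\le nh^3$, then*
$$\sup_{\beta,F}\frac{|\mathbb L_nf_{\beta,F}|}{D+\tau+h}\le C\Big\{\frac{\mathcal E_0(h)}{nh}\Big\}^{1/2}+O_p(n^{-1/2}).$$

*Proof.* We treat the two terms of $\mathbb L_n=(1-|\nu|)\mathbb L_n^\mu+\mathbb L_n^\nu$ separately.

*Step 1: the uniform part.* Write $f_{\beta,F}=\Delta b_1(V)+b_2(V)$ with $|b_i|\lesssim|e|$. Let $p_\mu$ be the density of $\mu$, and put $g(v)=Ep_\mu(X-v)$. Then $\int e^2g\le4D^2/3$, and
$$\int f_{\beta,F}(z,z')\,d\mu(z')=\int\{F_\epsilon(\epsilon+v_1)b_1(v)+b_2(v)\}\,p_\mu(x-v)\,dv.$$
Let $\chi_v(z)$ be either $F_\epsilon(\epsilon+v_1)p_\mu(x-v)$ or $p_\mu(x-v)$. By the Cauchy–Schwarz inequality,
$$\Big|\int b_i(v)(\mathbb P_n-P)\chi_v\,dv\Big|^2\lesssim D^2\int_{g>0}\frac{\{(\mathbb P_n-P)\chi_v\}^2}{g(v)}\,dv.$$
The last integral does not involve $(\beta,F)$, and its mean is at most $\|p_\mu\|_\infty\operatorname{Leb}(g>0)/n$. The reversed kernel is handled in the same way. Thus $|\mathbb L_n^\mu f_{\beta,F}|\le D\cdot O_p(n^{-1/2})$ uniformly.

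*Step 2: a consequence of monotonicity.* Let $I_j=[jh,(j+1)h)$. Sums below are over the $O(1/h)$ indices for which $I_j$ meets $[-5,5]$. Put $e_j=\sup\{|e(v)|:v_1\in I_j,\ |v_2|\le2\}$. We claim that
$$h\sum_j(e_j+h)^2\lesssim(D+\tau+h)^2.\tag{S.4}$$

This is trivial if $\tau>1/20$. Otherwise, put $i=\lceil18\tau/h\rceil+1$. For large $n$, the intervals $I_{j\pm i}$ lie in $[-7,7]$, so $P(S\in I_{j\pm i})\gtrsim h$.

Take $v^-,v,v^+$ with first coordinates in $I_{j-i},I_j,I_{j+i}$ and second coordinates in $[-2,2]$. Their norms are at most $9$, so their indices under $\beta$ are in increasing order. Hence
$$e(v^-)-(i+1)h\le e(v)\le e(v^+)+(i+1)h.$$
Averaging over $v^\pm$ under the law of $V$ gives
$$he_j^2\lesssim E\{e(V)^2;\,S\in I_{j-i}\cup I_{j+i}\}+h(\tau+h)^2.$$
Summing over $j$ proves (S.4).

*Step 3: the contaminating part.* Every pair entering $\mathbb L_n^\nu$ has $|S|\le5$. On $\{S\in I_j\}$, the kernel $f_{s(u),A_u}$ vanishes unless $|u-\Phi(jh)|\le e_j+h$. With $\zeta_j=\sup_{\mathcal K}|\mathbb L_n^\nu\{f1(S\in I_j)\}|$, it follows that
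$$|\mathbb L_n^\nu f_{\beta,F}|\le2\sum_j(e_j+h)\zeta_j\lesssim(D+\tau+h)\Big(\sum_j\zeta_j^2/h\Big)^{1/2}.$$

Two points of the same $I_j$ are within $h$ of each other. Therefore $\sum_j\{\Pi_\nu1(S\in I_j)\}^2\le4\mathcal E_0(h)$ at every $z$. By (S.3) and (F1), $\sum_jE\zeta_j^2\lesssim\mathcal E_0(h)/n$.

Consequently, $\zeta=\sup_{\beta,F}|\mathbb L_n^\nu f_{\beta,F}|/(D+\tau+h)$ satisfies $E\zeta\lesssim\{\mathcal E_0(h)/(nh)\}^{1/2}\le h$. Since $\nu\le P$, the functions $\Pi_\nu f_{\beta,F}/(D+\tau+h)$ have second moments at most $C$. They are also bounded by $C/h$. Thus (F3) gives $\operatorname{var}\zeta\lesssim1/n$, which completes the proof. ∎

**Lemma 4.** *There is an absolute $c_1>0$ with the following property. If $0\le\theta=O(h)$ and $\mathcal E_\theta(h)\ge nh^3$, then*
$$\sup_{\beta,F}\Lambda(\beta,F)\ge c_1h^2-Ca^2\theta^2-o_p(h^2).$$

*Proof.* Define
$$\xi=\Delta-\Phi(S),\qquad\phi_j(s)=(1-|s/h-j|)_+,\qquad J=\{j:9/4\le jh\le11/4\},$$
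and let $\Gamma=\sum_{j\in J}|\mathbb U_n\{\xi\phi_j(S_\theta)\}|$.

*Step 1: $\Gamma\ge\eta h-o_p(h)$ for an absolute $\eta\in(0,1/4]$.* The kernel $\xi\phi_j(S_\theta)$ has mean zero. Since $\xi$ is antisymmetric, its projection under $\Pi_P$ is
$$g_j(x,\epsilon)=\int\{F_\epsilon(\epsilon+S)-\Phi(S)\}\{\phi_j(S_\theta)-\phi_j(-S_\theta)\}\,dP_X(x').$$

Let $n$ be large, $x\in[2,4]\times[0,a]$ and $\epsilon\le-3$. Then $-S_\theta\le2+2\theta$, so $\phi_j(-S_\theta)=0$. Where $\phi_j(S_\theta)>0$, we have $2\le S\le3$, and hence $F_\epsilon(\epsilon+S)-\Phi(S)\le-1/3$. It follows that $|g_j|\ge\widetilde g_j/3$, where
$$\widetilde g_j(x,\epsilon)=1\{x\in[2,4]\times[0,a],\ \epsilon\le-3\}\int\phi_j(S_\theta)\,d\nu(x').$$

The last integral already vanishes when the first coordinate of $x$ is outside $[2,4]$. Also, $\int\phi_0(t-y)\phi_0(t-y')\,dt\ge h/6$ when $|y-y'|\le h$. Expanding the square and integrating against $\mu$ gives
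$$P\widetilde g_j^{\,2}\gtrsim h\mathcal E_\theta(h).$$
Under $\nu$, an interval of length $h$ for $T+\theta W$ has mass at most $\mathcal E_\theta(h)^{1/2}$. Hence $\widetilde g_j^{\,2}\le4\mathcal E_\theta(h)$.

Put $\Sigma_j=\sum_i\widetilde g_j(Z_i)^2$. Since $nh\ge1$, these two bounds give $E\Sigma_j^2\lesssim(E\Sigma_j)^2$. By the Marcinkiewicz–Zygmund and Hölder inequalities,
$$E|\mathbb P_ng_j|\gtrsim\frac{E\Sigma_j^{1/2}}n\ge\frac{(E\Sigma_j)^{3/2}}{n(E\Sigma_j^2)^{1/2}}\gtrsim\Big\{\frac{h\mathcal E_\theta(h)}n\Big\}^{1/2}\ge h^2.$$

We have $|J|\asymp1/h$ and $\sum_j\phi_j\le1$. The degenerate terms therefore contribute at most
$$\sum_{j\in J}E|\mathbb Q_n\{\xi\phi_j(S_\theta)\}|\lesssim|J|^{1/2}/n=o(h).$$
Thus $E\Gamma\gtrsim h$. Changing one observation changes $\Gamma$ by at most $4/n$, so the Efron–Stein inequality gives $\operatorname{var}\Gamma\lesssim1/n=o(h^2)$. This proves Step 1.

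*Step 2: a competitor.* Let $q=\log\{\Phi/(1-\Phi)\}$. The derivative $q'$ is even and exceeds the normal hazard rate, which is increasing, so $q'>1/2$.

Let $\sigma_j$ be the sign of $\mathbb U_n\{\xi\phi_j(S_\theta)\}$, and put $b=\sum_{j\in J}\sigma_j\phi_j$. Then $|b|\le1$, and $b$ has Lipschitz constant at most $2/h$. Hence $q+\eta hb$ is increasing. For $\beta=(1,\theta)^\top/\sqrt{1+\theta^2}$, there is therefore an $F\in\mathcal F$ with
$$\operatorname{logit}F(V^\top\beta)=q(S)+d,\qquad d=q(S_\theta)-q(S)+\eta hb(S_\theta).$$

As a function of the logit, the Bernoulli log-likelihood has second derivative at least $-1/4$. Thus
$$\Lambda(\beta,F)\ge\mathbb U_n(\xi d-d^2/8)\ge\eta h\Gamma-\frac{\eta^2h^2}4-C\theta^2\,\mathbb U_nV_2^2+\mathbb U_n[\xi\{q(S_\theta)-q(S)\}].$$
The last kernel is centered and bounded by $C\theta$, so its average is $O_p(\theta/\sqrt n)=o_p(h^2)$. Moreover, $EV_2^2\le2EW^2\le10a^2$, so $\mathbb U_nV_2^2\le10a^2+o_p(1)$. The lemma follows with $c_1=3\eta^2/4$. ∎

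**Lemma 5.** *There is an absolute $\varepsilon_0\in(0,1)$ such that, if for all large $n$*
$$0\le a\theta\le\varepsilon_0h,\qquad\mathcal E_\theta(h)\ge nh^3,\qquad\mathcal E_0(h)\le\varepsilon_0nh^3,\tag{S.5}$$
*then $P(\|\widehat\beta-\beta_0\|>h,\ \widehat D>c_ah)\to1$ and $\|\widehat\beta-\beta_0\|+\widehat D=O_p(h)$.*

*Proof.* By Lemmas 2 and 3, uniformly in $(\beta,F)$,
$$\Lambda\le-cD^2+(D+\tau+h)\{C\sqrt{\varepsilon_0}+o_p(1)\}h+o_p(h^2).\tag{S.6}$$
Maximizing over $D$ gives $\sup_{\tau\le h,\,F}\Lambda\le C\sqrt{\varepsilon_0}\,h^2+o_p(h^2)$. By Lemma 4, the unrestricted supremum is at least $(c_1-C\varepsilon_0^2)h^2-o_p(h^2)$.

For a small absolute $\varepsilon_0$, the unrestricted supremum is strictly larger with probability tending to one. On that event, every maximizer has $\tau>h$, and $D>c_ah$ by Lemma 1.

The upper bound follows from (S.6), $\Lambda(\widehat\beta,\widehat F)\ge0$ and $\tau\le D/c_a$. ∎

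**Lemma 6.** *Let $\nu=\sum_kw_k\nu_{h_k,m_k,K}$, where $w_k\ge0$, $\sum_kw_k\le a^2$, and each comb satisfies (1). For every $r>0$, unit vector $\beta$ and interval $I$ of length $r$,*
$$\mathcal E_{Kh_k}(h_k)\ge w_k^2/m_k,\tag{S.7}$$
$$\mathcal E_0(r)^{1/2}\le3\sqrt r+2\sum_k\frac{w_k}{\sqrt{m_k}}\min\Big(1,\frac r{Kh_k}\Big)^{1/2},\tag{S.8}$$
$$P(X^\top\beta\in I)\le C_ar+2\sum_k\frac{w_k}{m_k}\min\Big(1,\frac r{h_k}\Big),\tag{S.9}$$
*where $C_a$ depends only on $a$.*

*Proof.* Two points from comb $k$ lie on the same tooth with probability $1/m_k$. This gives (S.7).

Consider $N/(2m)$ plus an independent uniform variable on an interval of length $t$. At most $2m(r+t)+1$ values of $N$ allow this sum to fall in $I$. The probability that it does so is at most
$$\{2(r+t)+1/m\}\min(1,r/t)\le4r+m^{-1}\min(1,r/t).\tag{S.10}$$
Adding a further independent variable preserves this bound.

Let $Q_k$ be the largest probability that $T$ lies in an interval of length $2r$ under comb $k$. Independent points from combs $j$ and $k$ have $|S|\le r$ with probability at most $\min(Q_j,Q_k)\le\sqrt{Q_jQ_k}$. Thus $\mathcal E_0(r)^{1/2}\le\sum_kw_k\sqrt{Q_k}$, and (S.10) with $t=Kh_k$ gives (S.8).

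On a single comb,
$$X^\top\beta=\beta_1\{1/2+N/(2m)+hU\}+(\beta_2-Kh\beta_1)W.$$
If $|\beta_1|\ge1/2$, apply (S.10) with $t=h$ and length $2r$. Otherwise the coefficient of $W$ exceeds $1/2$ in absolute value, and the probability is at most $2r$. Since the projections of $\mu$ have uniformly bounded densities, (S.9) follows. ∎

*Proof of Theorem 1.* Increasing $\alpha$ strengthens the claim, so assume $\gamma/2\le\alpha<\gamma$. For $k\ge k_0$, take
$$h_k=2^{-k},\qquad w_k=h_k^{\gamma-\alpha},\qquad m_k=\lfloor h_k^{\gamma-2\alpha}\rfloor.$$
Then $h_k^\gamma\le w_k^2/m_k\le2h_k^\gamma$, $w_k/m_k\le2h_k^\alpha$, and $m_kh_k\to0$. Summing the geometric series in (S.9) gives Condition 2($\omega$) with $\omega(r)=r^\alpha$. Similarly, (S.8) gives
$$\mathcal E_0(r)\le18r+C_\gamma(r/K)^\gamma,$$
where $C_\gamma$ depends only on $\gamma$.

First choose $K\ge2$ with $8C_\gamma K^{-\gamma}\le\varepsilon_0/2$. Then put $a=\varepsilon_0/K$. Finally, choose $k_0$ so large that $\sum_{k\ge k_0}w_k\le a^2$ and (1) holds for all $k\ge k_0$. The design is now fixed.

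For large $n$, let $h$ be the largest $h_k$ not exceeding $n^{-1/(3-\gamma)}$, and let $\theta=Kh$. Then $h^\gamma/8\le nh^3\le h^\gamma$ and $nh^2\to\infty$. By (S.7) and the last display, (S.5) holds. Lemma 5 gives both parts of the theorem. ∎

## S3 Proof of Theorem 2

### S3.1 Proof of Part (a)

We prove a slightly more general statement, which also covers Theorem 3(a).

**Lemma 7.** *Consider either a fixed model as in Theorem 2(a), or a sequence of designs in $\mathcal P(a)$. Suppose that $\delta=\delta_n\to0$, that $n\delta^2\gtrsim1$, and that $P(X^\top\beta_0\in I)\lesssim n\delta^3$ for all intervals $I$ of length $\delta$. Then $\|\widehat\beta-\beta_0\|+\widehat D=O_p(\delta)$.*

Part (a) follows because $n\delta_n^2=\omega(\delta_n)/\delta_n\ge\omega(1)$ once $\delta_n\le1$.

*Proof.* Put $\kappa=n\delta^2$. For a set $R$ of values of $V$, write $\pi_R=\Pi_P1(V\in R)$.

*Step 1: two variance bounds.* An interval of length $r\ge\delta$ has probability $\lesssim\kappa r$ under $X^\top\beta_0$. If $S$ is confined on $R$ to such an interval, then
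$$\pi_R\lesssim\kappa r,\qquad P\pi_R^2\lesssim\kappa r\,P(V\in R).\tag{S.11}$$

Next suppose that $R\subset\{|S-s|>\delta\}$. Splitting at $|S-s|=r$ gives, for every $r>0$,
$$\pi_R\lesssim\kappa r+r^{-1}\Pi_P(|S-s|1_R).$$
Optimize over $r$ at each $z$, square, and integrate. This gives
$$P\pi_R^2\lesssim\kappa\,E(|S-s|1_R).\tag{S.12}$$

We also use the maximal function $\mathcal M(s)=1+\sup_{r>0}P(|S-s|\le r)/r$. The Hardy–Littlewood inequality gives $\operatorname{Leb}(\mathcal M>1+t)\lesssim1/t$. For uniform $u$, the law of $s(u)$ has a bounded density on $[-\bar s,\bar s]$, apart from two atoms away from the support of $S$. Therefore
$$\int_0^1\mathcal M\{s(u)\}^{1/2}\,du\lesssim1.\tag{S.13}$$

*Step 2: one level.* Fix $s$. For a half-space $A$ with inward normal $\beta$, let $B=A\triangle\{S>s\}$ and
$$\rho_s(A)^2=\delta^2+\tau^2+E(|S-s|1_B).$$
Empty and full half-spaces also carry a label $\beta$. Split $f_{s,A}=f^0_{s,A}+f^1_{s,A}$ according to $|S-s|\le\delta$ or $|S-s|>\delta$. By (S.3), (F1) and (S.11),
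$$E\sup_A|\mathbb L_nf^0_{s,A}|\lesssim\delta^2\mathcal M(s)^{1/2}.\tag{S.14}$$

We claim that, for every $\rho\ge\delta$,
$$\Big\|\sup_{\rho_s(A)\le\rho}|\mathbb L_nf^1_{s,A}|\Big\|_4\lesssim\rho\delta\log\{2\mathcal M(s)\}.\tag{S.15}$$
We treat the side $S-s>\delta$; the other side is symmetric. Let $\eta=\rho(1+\max\|V\|)$, so that $|V^\top\beta-S|\le\eta$. Let $d$ be the largest $r\in[\delta,2\bar s]$ such that
$$E\{(S-s)1(\delta<S-s<r)\}\le\rho^2.$$

If $\rho_s(A)\le\rho$, then $B$ contains no point of the support with $S-s>d+2\eta$. Indeed, such a point lies outside $A$, and so does every point of the support whose true index is smaller by more than $2\eta$. The definition of $d$ would then give $E(|S-s|1_B)>\rho^2$. It therefore suffices to consider the two sets
$$R_1=\{\delta<S-s<d\},\qquad R_2=\{d\le S-s\le d+2\eta,\ S-s>\delta\},$$
which do not depend on $A$.

On $R_1$, the envelope in (S.3) is bounded, and its second moment is $\lesssim\kappa\rho^2$ by (S.12). Thus (F2) gives a bound of order $\rho\delta+1/n\lesssim\rho\delta$.

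On $R_2$, put $t=1+d/\rho\lesssim1/\delta$. Since $P(V\in B\cap R_2)\le\rho^2/d$, inequalities (S.11) and (S.12) give
$$P\pi_{B\cap R_2}^2\lesssim\kappa\rho^2\min(1,\rho/d)\lesssim\kappa\rho^2/t.$$
For the envelope, (S.11) gives $\pi_{R_2}\lesssim\kappa\rho$ and $P\pi_{R_2}^2\lesssim\kappa\rho^2t\mathcal M(s)$. Apply (F2) with $\sigma^2\asymp\kappa\rho^2/t$, so that $l\lesssim\log(2t)\log\{2\mathcal M(s)\}$. The resulting bound is of order
$$\rho\delta\sqrt{l/t}+\rho\delta^2l\lesssim\rho\delta\log\{2\mathcal M(s)\}.$$
This proves (S.15).

*Step 3: integration over levels.* Define
$$\zeta(s)=\sup_A\frac{|\mathbb L_nf^1_{s,A}|}{\delta^{1/2}\rho_s(A)^{3/2}}.$$
Applying (S.15) on the shells $2^j\delta\le\rho_s(A)<2^{j+1}\delta$ gives
$$\|\zeta(s)\|_4\lesssim\sum_{j\ge0}2^{-j/2}\log\{2\mathcal M(s)\}.$$
By (S.13), $\int_0^1\zeta\{s(u)\}^4du=O_p(1)$.

On $A_u\triangle\{S>s(u)\}$, the level $u$ lies between $F_0(S)$ and $F(V^\top\beta)$. Also $|S-s(u)|\lesssim|F_0(S)-u|$ by (S.1). Fubini's theorem therefore gives
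$$\int_0^1\rho_{s(u)}(A_u)^2\,du\lesssim\delta^2+\tau^2+D^2.$$

Combining (S.2), (S.13), (S.14) and Hölder's inequality, we obtain, uniformly in $(\beta,F)$,
$$|\mathbb L_nf_{\beta,F}|\le O_p(1)\,\delta^{1/2}(\delta+\tau+D)^{3/2}.$$
Since $\Lambda(\widehat\beta,\widehat F)\ge0$, Lemmas 1 and 2 yield $\widehat D^2\le O_p(1)\,\delta^{1/2}(\delta+\widehat D)^{3/2}$. Hence $\widehat D=O_p(\delta)$, and Lemma 1 gives the same order for $\widehat\beta-\beta_0$. ∎

### S3.2 Proof of Part (b)

Take $K=16/\varepsilon_0$, $a=\varepsilon_0/K$ and $w_1=a^2/2$. We choose the combs inductively.

Suppose that $w_k$ and the earlier combs have been chosen. Let $h(n)$ be the positive solution of $nh^3=w_k^2\omega(h)$. Concavity gives $\omega(w_k\delta_n)\ge w_k\omega(\delta_n)$, and $\omega(r)/r^3$ is decreasing. Hence $h(n)\ge w_k\delta_n$. Moreover, $h(n)\to0$ and $nh(n)^2=w_k^2\omega\{h(n)\}/h(n)\to\infty$.

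We can therefore choose $n_k>n_{k-1}$ so large that $h_k=h(n_k)$ and $m_k=\lfloor1/\omega(h_k)\rfloor\ge1$ satisfy (1), together with
$$h_k\ge kr_{n_k},\qquad n_kh_k^2\ge k\Big(1+\sum_{j<k}h_j^{-1/2}\Big)^2.$$
Set $w_{k+1}=w_kh_k\le w_k/4$. Then $\sum_kw_k\le a^2$, and the resulting design belongs to $\mathcal P(a)$.

By concavity and monotonicity,
$$m_k^{-1}\min(1,r/h_k)\le2\omega(h_k)\min(1,r/h_k)\le2\omega(r).$$
Also $\min(r,1)\le\omega(r)/\omega(1)$. Thus (S.9) gives Condition 2($\omega$).

We have $n_kh_k^3\le w_k^2/m_k\le2n_kh_k^3$. Separating the earlier, current and later combs in (S.8) gives
$$\begin{aligned}\mathcal E_0(h_k)^{1/2}&\le\sqrt{h_k}\Big(3+2\sum_{j<k}h_j^{-1/2}\Big)+(8n_kh_k^3/K)^{1/2}+4h_k\\&=\{\sqrt{\varepsilon_0/2}+o(1)\}(n_kh_k^3)^{1/2}.\end{aligned}$$
Together with (S.7), this verifies (S.5) along $n_k$, with $h=h_k$ and $\theta=Kh_k$. Since $h_k\ge kr_{n_k}$, Lemma 5 completes the proof. ∎

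## S4 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* The ratio $\omega(r)/r$ is nonincreasing, so as $r\to0$ it is either bounded or tends to infinity. In the first case $\delta_n\asymp n^{-1/2}$. In the second, $n^{-1/2}=o(\delta_n)$. Part (a) follows from Theorem 2.

For Part (b), note that a bounded nonnegative function on $[0,\infty)$ that is continuous and zero at the origin is dominated by a modulus. One may take its least concave majorant plus $\sqrt r$.

If $X$ has a density and compact support, the largest probability of a slab of width $r$ tends to zero with $r$. Hence Condition 2($\omega$) holds for some modulus. Since $n\delta_n^3=\omega(\delta_n)\to0$, Theorem 2(a) gives the first claim.

Now let $0<r_n=o(n^{-1/3})$, and put $t_n=(r_nn^{-1/3})^{1/2}$, so that $nt_n^3\to0$. Choose a modulus dominating both $\sqrt r$ and $\sup\{nt_n^3:t_n\le r\}$. Then $\omega(t_n)\ge nt_n^3$, so $\delta_n\ge t_n$ and $r_n=o(\delta_n)$. Theorem 2(b) gives the second claim. ∎

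*Proof of Theorem 3.* Take $K$ and $a$ as in Section S3.2. An interval of length $d_n$ has probability at most $\min(L_nd_n,1)=nd_n^3$ under $X^\top\beta_0$. Lemma 7 gives Part (a).

For Part (b), use the single comb $\nu=w\nu_{h,m,K}$ with
$$w=a^2,\qquad h=wd_n/2,\qquad m=\lfloor w^2/(nh^3)\rfloor\ge1.$$
Then $nh^2\to\infty$, $mh\to0$, and $nh^3\le w^2/m\le2nh^3$. In particular, (1) holds for large $n$. By (S.9), Condition 2 holds for large $n$ with constant
$$C_a+\frac{2w}{mh}\le C_a+\frac{4nh^2}w\le C_a+wL_n\le L_n.$$

By (S.7) and (S.8), $\mathcal E_{Kh}(h)\ge nh^3$ and $\mathcal E_0(h)\le\{\varepsilon_0/2+o(1)\}nh^3$. Lemma 5 gives Part (b). ∎
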